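# The Price of Order-Invariant Updates in Partial Monitoring against Adaptive Opponents

Claude

*Autonomous unpublished manuscript*

## Abstract

In partial monitoring, a learner repeatedly picks an action and receives indirect feedback about an outcome picked by an opponent. Algorithms built on Bayes updates for iid outcomes, such as BPM and Thompson sampling, remember how often each observation occurred but forget the order. We ask whether some prior and some selection rule can make such an update rate-optimal against adversaries. For adaptive opponents, and learners that keep no private randomness between rounds, the answer is no. In the two-armed Bernoulli bandit, every such learner has regret $\Omega(T^{2/3})$. Up to a logarithmic factor, the same holds in every finite game in which two tied optimal actions each reveal something about their loss difference that no other action reveals. If such a game is locally observable and the learner may also log $W$ rounds of its choice, where $T^{2/3}\le W\le T$, the optimal regret is $T/\sqrt W$ up to a factor $O(\sqrt{\log T})$. In particular, regret $O(\sqrt T)$ requires logging $\Omega(T/\log T)$ rounds. For games with two actions, we determine exactly when the counts alone allow regret $O(\sqrt T)$.

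## 1 Introduction

*Partial monitoring* is a game between a learner and an opponent that lasts $T$ rounds. In each round the learner picks an action and the opponent picks an outcome. The pair determines a loss, which stays hidden, and a feedback symbol, which the learner sees. The learner is judged by its *regret* against the best fixed action. Multi-armed bandits, apple tasting and dynamic pricing are all of this form.

For *locally observable* games, regret of order $\sqrt T$ is achievable whether the outcomes are iid or adversarial [2, 3, 6]. The algorithms for the two cases are quite different. Adversarial algorithms, beginning with Exp3 [5], divide each observation by the probability of the action that produced it. Stochastic algorithms usually just pool their observations.

The BPM family of Vanchinathan, Bartók and Krause [1] shows the appeal of pooling. It keeps one Gaussian posterior for the outcome distribution, into which prior information and the feedback of all actions are merged. A separate selection rule turns the posterior into an action. The authors list the extension of this method to adversarial opponents as their first direction for future work.

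The BPM update is *order-invariant*: permuting the past observations does not change the posterior. The same is true of the exact posterior under any prior on iid outcomes, and of empirical means and play counts. Particular rules based on these statistics are known to fail against adversaries. This leaves open whether a better rule would succeed, perhaps with forced exploration, an inflated posterior or a carefully designed prior. We show that, against adaptive opponents, the update itself is the obstacle.

A proof must cover very irregular rules. A learner controls its own play counts, so it can use them as memory and encode information about order in them. This really works: Theorem 4 below obtains regret $\widetilde O(T^{2/3})$ in this way.

**Related work**   The closest result we know is due to Xu, Kumar and Abernethy [8]. They show that $o(T)$ corrupted rounds can force linear regret on *mean-based* bandit algorithms, whose choices depend monotonically on empirical means and play counts. Their conclusion is stronger than ours, for a narrower class. We assume no regularity of the rule, and we allow additional order-dependent memory.

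Algorithms that handle both stochastic and adversarial bandits use importance weighting [9, 10]. Bayesian methods also give optimal adversarial rates when the prior is placed on whole outcome sequences [11], but those posteriors depend on order. In statistics, Robins and Ritov [12] showed that estimators which ignore known sampling probabilities can fail where weighted estimators succeed. Our theorem can be read as an online counterpart.

Rates of the form $T/\sqrt W$ and $T^{2/3}$ are familiar from learning with few labels [13], few switches [14] or switching costs [15]. Those models restrict or charge for observing or reacting. Our learner receives all of its feedback and may change its action distribution in every round.

**Our contributions**   All results concern finite games, adaptive opponents, and learners that randomize afresh in each round.

- In any game with a *split pair* of actions (Definition 2), order-invariant learners have regret $\Omega(T^{2/3}/\log^{1/3}T)$. With two actions the logarithm disappears. Bernoulli bandits with any number of arms are examples.
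- In locally observable games with a split pair, we find the optimal regret of learners that also log $W\ge T^{2/3}$ rounds, up to a factor $O(\sqrt{\log T})$.
- A nontrivial, locally observable two-action game has an order-invariant learner with regret $O(\sqrt T)$ exactly when one action by itself reveals the loss difference.
- There is a game with a split pair in which the exponent $2/3$ is attained by an order-invariant learner.

## 2 Problem setup

A game has $N$ actions and $M$ outcomes, a loss matrix $L\in[0,1]^{N\times M}$, and an $N\times M$ feedback table $H$. In round $t$ the learner picks $I_t$ and the opponent simultaneously picks $J_t$. The learner loses $L[I_t,J_t]$ and sees $H[I_t,J_t]$.

The opponent is *adaptive*: the distribution of $J_t$ may depend on all earlier actions and outcomes. The regret of a learner is

$$
R_T=\sup_{\text{opponent}}\ \max_{i}\ \mathbb E\sum_{t=1}^T\big(L[I_t,J_t]-L[i,J_t]\big).
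$$

Moving the maximum inside the expectation only increases this quantity, so our lower bounds cover that definition too.

Write $\ell_i$ for row $i$ of $L$ and $\Delta_M$ for the set of outcome distributions. Action $i$ is *optimal* at $p\in\Delta_M$ if it minimizes $\ell_i^\top p$. Its *cell* is the set of such $p$. A game is *nontrivial* if no action is optimal everywhere. The *signal matrix* $S_i$ has a row for each symbol $\sigma$ in row $i$ of $H$, with entries $S_i[\sigma,j]=\mathbb I(H[i,j]=\sigma)$.

**Definition 1** (Local observability, Bartók et al. [2]). *Two actions are* neighbors *if their cells have dimension $M-1$ and meet in a set of dimension $M-2$. A game is* locally observable *if $\ell_i-\ell_k\in\operatorname{Im}S_i^\top+\operatorname{Im}S_k^\top$ for all neighbors $i,k$.*

Our lower bound applies when the information about one loss difference is divided between the two actions concerned.

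**Definition 2** (Split pair). *Actions $i$ and $k$ form a* split pair *if both of the following hold.*

1. *They are the only optimal actions at some $p\in\Delta_M$ whose entries are all positive.*
2. *For each $a\in\{i,k\}$ there are outcomes $j_a,j_a'$ at which $\ell_k-\ell_i$ takes different values, and which give different feedback under action $a$ but equal feedback under every other action.*

In a bandit, for example, $j_a$ and $j_a'$ differ only in the loss of arm $a$.

## 3 Order-invariant learners

As in BPM, a learner consists of an update rule and a selection rule. We restrict only the first.

### 3.1 Update rule

An *observation* is a pair $o=(a,\sigma)$ of an action and a symbol in its row of $H$. Let $d$ be the number of possible observations, and identify them with the unit vectors of $\mathbb Z^d$. The *table* $z\in\mathbb N^d$ is the sum of the observations so far. Its coordinate sum $|z|$ is the number of rounds played.

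**Definition 3.** *A* $W$-log learner *keeps the table $z$ and a log $h$, initially empty. In each round it does the following.*

1. *It draws an action from a distribution $\pi(h,z)$, using fresh randomness, and obtains an observation $o$.*
2. *If $h$ has fewer than $W$ entries, it may append $(z,o)$ to $h$. This decision is a function of $(h,z,o)$.*
3. *It replaces $z$ by $z+o$.*

*Both rules are arbitrary and may depend on the game and on $T$. The learner is* order-invariant *if it never uses its log.*

The parameters of the BPM posterior satisfy

$$
\Sigma_t^{-1}=\Sigma_0^{-1}+\sum_{a,\sigma}z_{a,\sigma}\,S_a^\top(S_aS_a^\top)^{-1}S_a,\qquad
\Sigma_t^{-1}p_t=\Sigma_0^{-1}p_0+\sum_{a,\sigma}z_{a,\sigma}\,S_a^\top(S_aS_a^\top)^{-1}\mathbf 1_\sigma ,
$$

where $\mathbf 1_\sigma$ is a unit vector. Hence every rule based on this posterior, the play counts and the time is order-invariant. This includes BPM-TS and BPM-Least.

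The log measures the departure from order invariance. Suppose a learner has extra memory of any size, updated deterministically from its old contents, the table and the last observation. If this memory changes in at most $W$ rounds, a log of those rounds determines it. So restarts and epoch-based methods are covered. With $W=T$ the entire history is available.

### 3.2 Selection rules

Our upper bounds use three rules, given in full in Appendix B.

1. **Blocks.** Run exploration by optimisation [6], holding the action distribution fixed on blocks of $\lceil T/W\rceil$ rounds and logging the last round of each block. This is standard mini-batching (see, e.g., [16]).
2. **Bankroll.** In a two-action game where action 1 reveals the loss difference, play it with probability proportional to what it has earned so far plus a small allowance. This resembles proportional betting.
3. **Tally.** Use the play counts of actions that give no feedback to store a rounded importance-weighted estimate.

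## 4 Analysis

Our main result is the following lower bound.

**Theorem 1.** *For every game with a split pair there are $c>0$ and $T_0$ such that, for all $T\ge T_0$ and $1\le W\le T$, every $W$-log learner has*

$$
R_T\ \ge\ c\,\min\left\{\frac{T^{2/3}}{(\log T)^{1/3}},\ \frac{T}{\sqrt{W\log T}}\right\}
$$

*against adaptive opponents. If $N=2$, the first term can be replaced by $T^{2/3}$.*

Order-invariant learners are included by taking $W=1$. For them, prior information does not remove the obstacle. The opponents in the proof only use outcome distributions in an arbitrarily small neighborhood of the point $p$ of Definition 2. So the bound persists, with different $c$ and $T_0$, if the opponent must always choose its distribution from a prior ellipsoid having $p$ in its interior.

The second term of Theorem 1 is nearly attained by the Blocks rule.

**Theorem 2.** *For every locally observable game there is $C$ such that, for all $1\le W\le T$, some $W$-log learner has $R_T\le CT/\sqrt W$.*

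Thus, in a locally observable game with a split pair, the optimal regret for $T^{2/3}\le W\le T$ lies between $cT/\sqrt{W\log T}$ and $CT/\sqrt W$. The Blocks rule ignores the table between log entries. In this range, continuing to update a posterior between entries can therefore improve the rate by at most $O(\sqrt{\log T})$.

For two actions, split pairs are the only obstacle.

**Theorem 3.** *Consider a nontrivial, locally observable game with two actions. If $\ell_2-\ell_1$ belongs to $\operatorname{Im}S_1^\top$ or to $\operatorname{Im}S_2^\top$, some order-invariant learner has $R_T=O(\sqrt T)$. Otherwise every order-invariant learner has $R_T=\Omega(T^{2/3})$.*

Finally, the exponent $2/3$ cannot be raised under the hypothesis of Theorem 1.

**Theorem 4.** *Add to the two-armed Bernoulli bandit four actions with loss $1$ and constant feedback. The resulting game has a split pair, and it has an order-invariant learner with $R_T=O(T^{2/3}\log^{1/3}T)$.*

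The proofs are in the appendix. The proof of Theorem 1 studies the largest future regrets $\Phi_1,\Phi_2$ that an opponent can force against the two actions of the pair. For a fixed log, these are functions on the lattice of tables. Rather than follow one opponent through this lattice, we sum the weights

$$
\mu=\exp\big(-\beta(\theta\Phi_1+(1-\theta)\Phi_2)\big)
$$

over all states of a given round. Small regret limits how much this sum can grow.

If the sum grows slowly, the differences of $\Phi_1$ and $\Phi_2$ must be close to importance weights. Since lattice shifts commute, these relations make $\mu$ the modulus of an approximately holomorphic function. On the other hand, convexity in $\theta$ shows that for typical $\theta$ the weight concentrates on narrow strips. An integrable holomorphic function cannot do that. A quantitative form of this fact bounds the growth from below.

## 5 Examples

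**Bernoulli bandits**   The outcomes are the vectors $j\in\{0,1\}^N$, with $N\ge2$ and $L[i,j]=H[i,j]=j_i$. Take independent losses with mean $1/2$ for arms 1 and 2 and mean $3/4$ for the others. This shows that arms 1 and 2 form a split pair. The game is locally observable, so Theorems 1 and 2 both apply.

**Dynamic pricing with revenue**   Prices $i$ and valuations $j$ lie in $\{1,\dots,N\}$, with $N\ge3$. The feedback is $\mathbb I(j\ge i)$ and the loss is $1-(i/N)\mathbb I(j\ge i)$. Each action reveals its own loss, so the game is locally observable. Only price $i$ separates valuations $i-1$ and $i$. Choose $p$ of full support with $\Pr(J\ge2)=0.9$, $\Pr(J\ge3)=0.6$ and $\Pr(J\ge4)<1/N$. Then prices 2 and 3 form a split pair.

**Apple tasting** [17]   There are two actions, one of which reveals the outcome while the other reveals nothing. By Theorem 3, counts suffice for regret $O(\sqrt T)$. So the need to explore does not by itself make order matter.

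## 6 Conclusions and future work

In games with a split pair, no prior or selection rule makes the BPM update achieve regret $\widetilde O(\sqrt T)$ against adaptive opponents. To reach regret $O(\sqrt T)$, a learner in our model must record order-dependent information in $\Omega(T/\log T)$ rounds.

We have not determined the optimal regret for $W<T^{2/3}$ in plain bandits. With two arms and no log it lies between order $T^{2/3}$ and order $T$. The lower bound does not cover oblivious opponents, or learners that keep random choices hidden between rounds. Extending the characterization in Theorem 3 to more actions is also open.

## A Proof of Theorem 1

Fix a $W$-log learner. The positive constants $c,C$ may change from line to line. They, and the constants in $O(\cdot)$, depend only on the game, the data of Definition 2, and the radius $\kappa$ chosen below.

### A.1 Value functions

Number the split pair $1,2$, and let $g=\ell_2-\ell_1$, so that $g^\top p=0$. Order each pair of outcomes so that $k_a=g(j_a)-g(j_a')>0$. Call the four distinct observations

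$$
o_a=(a,H[a,j_a]),\qquad o_a'=(a,H[a,j_a'])\qquad(a=1,2)
$$

*special*. For $x\in[-\kappa,\kappa]^2$, put

$$
p^x=p+\sum_{a=1}^2x_a(\mathbf 1_{j_a}-\mathbf 1_{j_a'}),\qquad u(x)=g^\top p^x=k_1x_1+k_2x_2 .
$$

Choose $\kappa>0$ so small that every $p^x$ is a distribution under which each other action has expected loss at least $\kappa$ above those of both 1 and 2.

A *state* is a pair $r=(h,z)$ as follows. The log $h$ is a list $(z^1,o^1),\dots,(z^m,o^m)$ with $0\le m\le W$. The table $z=z^{m+1}$ has $|z|\le T$, and $z^i+o^i\le z^{i+1}$ coordinatewise for $i\le m$. The *time* of $r$ is $|z|$. We include unreachable states, extending the learner's rules to them arbitrarily if necessary. The number of states is at most $e^{CW\log T}$.

Write $r+v=(h,z+v)$, and let $r^o$ be the state that follows $r$ after observation $o$. Call a state *fresh* if $m\ge1$ and $z=z^m+o^m$. There are two cases.

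- If the learner does not log, then $r^o=r+o$, and this state is not fresh.
- If it logs, then $r^o$ is fresh and determines both $r$ and $o$.

At a state $r$, let $\pi_a$ be the probability of action $a$, and let $\pi_0=1-\pi_1-\pi_2$. Under $p^x$, the observation has law $P_x(a,\sigma)=\pi_a(S_ap^x)_\sigma$. For a function $\Phi$ on states, put $E_x\Phi=\sum_oP_x(o)\Phi(r^o)$. The parameter $x_a$ affects only the feedback of action $a$, so

$$
E_x\Phi=E_0\Phi+\sum_{a=1}^2\pi_ax_aD_a\Phi,\qquad\text{where } D_a\Phi=\Phi(r^{o_a})-\Phi(r^{o_a'}).
$$

Set $\Phi_1=\Phi_2=0$ at time $T$, and define backwards

$$
\Phi_1(r)=\max_x\{\kappa\pi_0+\pi_2u(x)+E_x\Phi_1\},\qquad
\Phi_2(r)=\max_x\{\kappa\pi_0-\pi_1u(x)+E_x\Phi_2\}.
$$

Taking $x=0$ shows that $\Phi_i\ge0$. In each expression, the first two terms are a lower bound on the one-round regret against action $i$. An adaptive opponent can compute the learner's state and play the maximizing $p^x$. Therefore, at the initial state $r_\varnothing$,

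$$
\Phi_i(r_\varnothing)\le R_T\qquad(i=1,2).\tag{1}
$$

Both maximized expressions are affine in $x$. The coefficients of $x_a$ are

$$
\zeta_{1a}=\pi_aD_a\Phi_1+\pi_2k_a,\qquad \zeta_{2a}=\pi_aD_a\Phi_2-\pi_1k_a .\tag{2}
$$

Let $\zeta=\sum_{i,a}|\zeta_{ia}|$. For $\theta\in[1/4,3/4]$, define

$$
\theta_1=\theta,\quad\theta_2=1-\theta,\qquad V=\theta_1\Phi_1+\theta_2\Phi_2,\qquad \delta=\theta_1\pi_2-\theta_2\pi_1 .
$$

Note that

$$
\pi_1=\theta_1(1-\pi_0)-\delta,\qquad \pi_2=\theta_2(1-\pi_0)+\delta.\tag{3}
$$

If $x\in[-\kappa/2,\kappa/2]^2$, the expression defining $\Phi_i$ falls short of its maximum by at least $\frac\kappa2\sum_a|\zeta_{ia}|$. For such $x$ we thus have

$$
V(r)-E_xV\ \ge\ \kappa\pi_0+\delta u(x)+\kappa\zeta/8.\tag{4}
$$

### A.2 The partition function

For a sufficiently large constant $C_0$, let $\beta_0=C_0$ if $N=2$ and $\beta_0=C_0\log T$ otherwise. Fix $\beta\ge\beta_0$ and define

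$$
\mu(r)=e^{-\beta V(r)},\qquad Z_t=Z_t(\theta)=\sum_{r\text{ of time }t}\mu(r).
$$

We compare the learner with weights on observations that do not depend on the state:

$$
Q(a,\sigma)=\theta_a(S_ap)_\sigma\quad(a=1,2),\qquad Q(a,\sigma)=\frac1{dT}\quad(a>2).
$$

Their total $|Q|$ lies in $[1,1+1/T]$. Every weight is at most $3/4$, and each special observation has weight at least $c$. At states of time less than $T$, let

$$
\Gamma(r)=\sum_oQ(o)\frac{\mu(r^o)}{\mu(r)}-1 .
$$

**Lemma 1.** *We have $\Gamma(r)\ge0$. There is a constant $c_0>0$ such that $\Gamma(r)\le c_0$ implies $\pi_1,\pi_2\ge1/8$ and*

$$
\beta(\pi_0+\zeta)+\beta^2\delta^2\le C\,\Gamma(r),\qquad \frac12\le\frac{\mu(r^o)}{\mu(r)}\le2\quad\text{for all special }o.
$$

*Proof.* Using $\log s\le s-1$ and (3) for the observations of actions 1 and 2, and $P_x(o)\le1$ for the others, we get

$$
\sum_oP_x(o)\log\frac{P_x(o)}{Q(o)}\le\pi_0\log(dT)+C(\pi_0+\delta^2+|x|^2).
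$$

Where $P_x(o)>0$, put $\tau_o=Q(o)\mu(r^o)/(P_x(o)\mu(r))$. Jensen's inequality and (4) give, for $x\in[-\kappa/2,\kappa/2]^2$,

$$
\log(1+\Gamma)\ \ge\ \sum_oP_x(o)\log\tau_o\ \ge\ \frac{\beta\kappa}{8}(\pi_0+\zeta)+\beta\delta u(x)-C(\delta^2+|x|^2).\tag{5}
$$Here the choice of $\beta_0$ absorbs the negative terms in $\pi_0$. When $N=2$ these terms vanish.

Let $m=\beta|\delta|\min(1,\beta|\delta|)$. Take $x_2=0$ and $x_1=c'\operatorname{sign}(\delta)\min(1,\beta|\delta|)$. Then

$$
\beta\delta u(x)=c'k_1m,\qquad |x|^2\le c'^2m,\qquad \delta^2\le m/\beta.
$$

For $c'$ small and then $C_0$ large, (5) yields

$$
\log(1+\Gamma)\ge c\big(\beta\pi_0+\beta\zeta+\min(1,\beta^2\delta^2)\big).
$$

This proves $\Gamma\ge0$ and, for small $c_0$, the first displayed claim. By (3) we also get $\pi_a/\theta_a=1+O(\sqrt\Gamma)$ for $a=1,2$, and hence $\pi_a\ge1/8$.

Now take $x=0$ in (5). Since $\sum_oP_0(o)\tau_o\le1+\Gamma$,

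$$
\sum_oP_0(o)\,(\tau_o-1-\log\tau_o)\le\Gamma+C\delta^2\le C\Gamma .
$$

All summands are nonnegative, and $P_0(o)\ge c$ for special $o$. So $\tau_o=1+O(\sqrt\Gamma)$ for those $o$. If $o$ belongs to action $a$, then $\mu(r^o)/\mu(r)=\tau_o\pi_a/\theta_a$, which proves the last claim. ∎

Until Section A.5, fix $t<T$ and write

$$
Z=Z_{t+1},\qquad \varepsilon=\varepsilon_t(\theta)=|Q|-Z_t/Z_{t+1}\le2.
$$

A *point* is a pair $y=(h,z)$, where $h$ is the log of some state and $z\in\mathbb Z^d$ has coordinate sum $t+1$. At points that are not states, set $\mu=\Phi_1=\Phi_2=0$. We use three shifts, each of which maps points to points:

$$
v_1=o_1-o_1',\qquad v_2=o_2-o_2',\qquad w=o_2'-o_1' .
$$

We also need three terms.

- A state $r$ of time $t$ is *regular* if $\Gamma(r)\le c_0$ and $r^o=r+o$ for every special $o$.
- A point $y$ is *sound* if $y-o$ is a regular state for every special $o$.
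- A point $y$ is *good* if $y-w$, $y$ and $y+w$ are sound. Otherwise it is *bad*.

By Lemma 1, if $y$ is sound, then $y$, $y\pm v_a$ and $y\pm w$ are states whose weights are within a factor 4 of $\mu(y)$. For good $y$, let

$$
r_n=y-o_1'+nw\quad(n=-2,-1,0,1),\qquad \bar\Gamma(y)=\sum_{n=-2}^1\Gamma(r_n).
$$

These four states are regular, since $r_{-1}=y-o_2'$ and $r_{-2}=(y-w)-o_2'$.

**Lemma 2.** *We have $\varepsilon\ge0$, and*

$$
\sum_{y\text{ good}}\mu(y)\bar\Gamma(y)\le C\varepsilon Z,\qquad
\sum_{y\text{ bad}}\big(\mu(y)+\mu(y+v_1)+\mu(y+v_2)\big)\le C\varepsilon Z .
$$

*Proof.* For a state $y$ of time $t+1$, let $\nu(y)=|Q|-\sum_{(r,o):\,r^o=y}Q(o)$. By the definitions,

$$
\varepsilon Z=\sum_{r\text{ of time }t}\mu(r)\Gamma(r)+\sum_y\mu(y)\nu(y).\tag{6}
$$

A fresh state arises from at most one pair $(r,o)$, so it has $\nu\ge1/4$. Any other state $y$ can arise only from the pairs $(y-o,o)$, so it has $\nu\ge0$. Thus all terms of (6) are nonnegative.

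For good $y$ we have $\mu(y)\le8\mu(r_n)$. Each state $r$ serves as an $r_n$ for at most four points. This gives the first inequality.

Next we show that the unsound points have total weight at most $C\varepsilon Z$. We have $\nu(y)\ge c$ unless, for every special $o$, the pair $y-o$ is a state with $(y-o)^o=y$. By (6), it remains to consider states $y=r^o$ with $o$ special and $r$ not regular. There are two cases.

- If $\Gamma(r)>c_0$, then $Q(o)\mu(y)\le(1+\Gamma(r))\mu(r)\le C\mu(r)\Gamma(r)$.
- Otherwise $r^{o'}$ is fresh for some special $o'$, and $\mu(y)\le4\mu(r^{o'})$ by Lemma 1. A fresh state determines $r$, so it is used in this way at most four times.

In both cases, (6) bounds the total by $C\varepsilon Z$.

A bad point $y$ is either unsound, or it is sound and has an unsound neighbor $y\pm w$ of weight at least $\mu(y)/4$. So the bad points have total weight at most $C\varepsilon Z$. Finally, either $y+v_a$ is unsound or $\mu(y+v_a)\le4\mu(y)$. This gives the second inequality. ∎

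### A.3 The Cauchy–Riemann equations

For a function $f$ on points, let

$$
\nabla_af(y)=f(y+v_a)-f(y),\qquad \bar\nabla=\nabla_1+\mathrm i\nabla_2.
$$

Let $s_a(y)$ be the $o_a$-coordinate of the table of $y$, so that $\nabla_as_b=\mathbb I(a=b)$. Define

$$
G=\Phi_2-\Phi_1,\qquad Y=G-\frac{k_1}{\theta_1}s_1-\frac{k_2}{\theta_2}s_2 .\tag{7}
$$

**Lemma 3.** *There is a complex function $f$ on points, with $|f|=\mu$, such that at every good point*

$$
|\bar\nabla f|\le C\mu\bar\Gamma,\qquad |\nabla_af|\le C\mu\sqrt{\bar\Gamma},\qquad |\nabla_aY|\le C\sqrt{\bar\Gamma}.
$$

*Proof.* Put $\lambda=\theta_2/\theta_1$ and

$$
F_1=\Phi_1+\lambda k_1s_1+k_2s_2,\qquad F_2=\Phi_2-k_1s_1-\lambda^{-1}k_2s_2 .
$$

Then $V=\theta_1F_1+\theta_2F_2$ and $Y=F_2-F_1$.

At a regular state, let $\xi=\delta/(\theta_1\theta_2)$. Lemma 1 gives $\xi=O(\sqrt\Gamma/\beta)$. Together with (3), it also gives

$$
\pi_2/\pi_1=\lambda(1+\xi)+O(\Gamma/\beta),\qquad \pi_1/\pi_2=\lambda^{-1}(1-\xi)+O(\Gamma/\beta).
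$$

Divide (2) by $\pi_a$ and use $\zeta=O(\Gamma/\beta)$. Up to errors $O(\Gamma/\beta)$,

$$
D_1F_1=-\lambda k_1\xi,\qquad D_2F_1=0,\qquad D_1F_2=0,\qquad D_2F_2=-\lambda^{-1}k_2\xi.\tag{8}
$$

Define

$$
U(y)=\frac{\theta_2\lambda k_1}{k_2}\,F_2(y+w)-\frac{\theta_1k_2}{\lambda k_1}\,F_1(y-w),\qquad f=\mu\,e^{-\mathrm i\beta U}.
$$

Let $y$ be good. For any function $F$ and $n\in\{-1,0,1\}$,

$$
\nabla_1F(y+nw)=D_1F(r_n),\qquad \nabla_2F(y+nw)=D_2F(r_{n-1}).
$$

Write $\xi_n$ for the value of $\xi$ at $r_n$. By (8), up to errors $O(\bar\Gamma/\beta)$,

$$
\begin{aligned}
\nabla_1V(y)&=-\theta_2k_1\xi_0, &\qquad \nabla_2U(y)&=-\theta_2k_1\xi_0,\\
\nabla_2V(y)&=-\theta_1k_2\xi_{-1}, &\qquad \nabla_1U(y)&=\theta_1k_2\xi_{-1}.
\end{aligned}
$$

Hence $X=\beta(V+\mathrm iU)$ satisfies $\nabla_aX=O(\sqrt{\bar\Gamma})$ and $\bar\nabla X=O(\bar\Gamma)$ at $y$. Since $\bar\Gamma\le4c_0$,

$$
\nabla_af=f\,(e^{-\nabla_aX}-1)=f\,\big(-\nabla_aX+O(\bar\Gamma)\big).
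$$

This proves the two bounds on $f$. The bound on $Y$ follows from (8) and $\beta\ge1$. ∎

### A.4 Concentration forces growth

The next lemma transfers a standard estimate from complex analysis to the lattice. On $\mathbb Z^2$, let $\nabla_1,\nabla_2$ be the forward differences. All norms are $\ell^1$ or $L^1$ norms, and $\|\nabla f\|=\|\nabla_1f\|+\|\nabla_2f\|$.

**Lemma 4.** *Let $f:\mathbb Z^2\to\mathbb C$ have finite support contained in a strip of width $b\ge1$, of any orientation. Then, with a universal constant $C$,*

$$
\|f\|\le C\big(b\,\|\bar\nabla f\|+\sqrt b\,\|\nabla f\|\big).
$$

*Proof.* Extend $f$ to $\mathbb R^2$ by rounding both coordinates down. This preserves all the norms above. The extension satisfies $\|f(\cdot+v)-f\|\le|v|\,\|\nabla f\|$ for every $v\in\mathbb R^2$.

Fix a smooth probability density supported in the unit disk, and dilate it to radius $\sqrt b$. Let $F$ be its convolution with the extension. Then

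$$
\|F-f\|\le\sqrt b\,\|\nabla f\|,\qquad \|\partial_a^2F\|\le C\|\nabla f\|/\sqrt b .
$$

Taylor's formula gives $\|\partial_aF-\nabla_aF\|\le\|\partial_a^2F\|$, and differences commute with convolution. Writing $\bar\partial=\partial_1+\mathrm i\partial_2$, we obtain

$$
\|\bar\partial F\|\le\|\bar\nabla f\|+C\|\nabla f\|/\sqrt b.
$$

It now suffices to show that $\|F\|\le Cb\|\bar\partial F\|$.

The function $F$ is smooth, with compact support in a strip of width $6b$. Rotations change $\bar\partial$ only by a factor of modulus one, so we may take the strip to be vertical in $\mathbb C$. Apply the Cauchy–Pompeiu formula to $z\mapsto F(z)e^{(z-z_0)^2/b^2}$. This gives

$$
F(z_0)=-\frac1{2\pi}\int\bar\partial F(z)\,\frac{e^{(z-z_0)^2/b^2}}{z-z_0}\,dA(z),
$$

where $dA$ is area measure. For $z$ and $z_0$ in the strip, the kernel has modulus at most

$$
e^{36}\,e^{-(\operatorname{Im}(z-z_0))^2/b^2}\big/|z-z_0|.
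$$

The integral of this over $z_0$ in the strip is at most $Cb$. Integrating the formula over the strip completes the proof. ∎

Let $\bar G$ and $\sigma^2=\sigma_t^2(\theta)$ be the mean and variance of $G$ under the distribution $\mu/Z$ on points.

**Lemma 5.** *We have $\varepsilon\ge c/(1+\sigma)$.*

*Proof.* Let $b=K(1+\sigma)$, where $K$ is a large constant to be chosen. Define

$$
\varphi(s)=(1-|s|)_+,\qquad \chi(s)=\min\{1,(2-|s|)_+\}.
$$

For $n\in\mathbb Z$, put

$$
\omega_n=\varphi(Y/b-n)\,\chi\big((G-\bar G)/b\big),\qquad f_n=\omega_nf .
$$

Norms now denote sums over all points. Since $\sum_n\varphi(s-n)=1$, Chebyshev's inequality gives

$$
\sum_n\|f_n\|\ge Z\,(1-\sigma^2/b^2).\tag{9}
$$

The points split into planes $y+\mathbb Zv_1+\mathbb Zv_2$, each with coordinates $(s_1,s_2)$. By (7), on the support of $f_n$,

$$
\Big|\frac{k_1}{\theta_1}s_1+\frac{k_2}{\theta_2}s_2-\bar G+nb\Big|\le3b .
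$$

So in each plane, $f_n$ has finite support in a strip of width at most $Cb$.

At a good point, (7) and Lemma 3 give $|\nabla_aG|\le C$, which is at most $b/2$ for large $K$. The function $\chi$ is 1-Lipschitz and constant on $[-1,1]$. Also $\sum_n|\varphi(s-n)-\varphi(s'-n)|\le2|s-s'|$. Hence at good points

$$
\sum_n|\nabla_a\omega_n|\le\frac Cb\Big(\sqrt{\bar\Gamma}+\mathbb I\big(|G-\bar G|\ge b/2\big)\Big).
$$

At these points we use the product rule

$$
\nabla_af_n(y)=\omega_n(y)\nabla_af(y)+f(y+v_a)\nabla_a\omega_n(y),
$$

together with $|f(y+v_a)|\le4\mu(y)$. At bad points we use only $\sum_n|\nabla_af_n(y)|\le\mu(y)+\mu(y+v_a)$.

By Cauchy–Schwarz and Lemma 2, $\sum_{y\text{ good}}\mu\sqrt{\bar\Gamma}\le C\sqrt\varepsilon\,Z$. Lemmas 2 and 3 and Chebyshev's inequality now give

$$
\sum_n\|\bar\nabla f_n\|\le CZ\Big(\varepsilon+\frac{\sqrt\varepsilon+\sigma^2/b^2}{b}\Big),\qquad
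\sum_n\|\nabla f_n\|\le CZ\Big(\sqrt\varepsilon+\frac1b\Big).
$$

Apply Lemma 4 to each $f_n$ in each plane, sum, and compare with (9):

$$
1\le C\Big(b\varepsilon+\sqrt{b\varepsilon}+\frac{\sigma^2}{b^2}+\frac1{\sqrt b}\Big).
$$

Here $C$ does not depend on $K$. The last two terms are at most $K^{-2}+K^{-1/2}$. For large $K$ it follows that $b\varepsilon\ge c$. ∎

### A.5 Regret

Let

$$
R=\max\{1,\Phi_1(r_\varnothing),\Phi_2(r_\varnothing)\},\qquad \Lambda=\beta R+W\log T,\qquad \psi_t(\theta)=\log Z_t(\theta).
$$

We have $Z_0\ge e^{-\beta R}$. Since $\varepsilon_t\ge0$, we also have $Z_{t+1}\ge Z_t/(1+1/T)$. Since $V\ge0$, the sum $Z_t$ is at most the number of states. Therefore

$$
|\psi_t(\theta)|\le C\Lambda\qquad\text{for all }t\le T\text{ and }\theta\in[1/4,3/4].\tag{10}
$$

Using $1-s\le-\log s$, this gives

$$
\sum_{t=0}^{T-1}\varepsilon_t(\theta)\le1+\psi_T(\theta)-\psi_0(\theta)\le C\Lambda.\tag{11}
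$$

The functions $\Phi_i$ do not depend on $\theta$, and $V=\Phi_2-\theta G$. Hence $\psi_{t+1}''(\theta)=\beta^2\sigma_t^2(\theta)\ge0$. By convexity and (10), $|\psi_{t+1}'|\le C\Lambda$ on $[3/8,5/8]$. The average of $\sigma_t^2$ over that interval is therefore at most $C\Lambda/\beta^2$.

Average Lemma 5 over the same interval, using the convexity of $s\mapsto1/(1+\sqrt s)$. Summing over $t$ and applying (11) gives

$$
\Lambda\big(1+\sqrt\Lambda/\beta\big)\ge cT.
$$

Choose $\beta=\max\{\beta_0,\,W\log T/R\}$. Then $\Lambda\le2\beta R$, so for a constant $c_1>0$,

$$
\beta R+\sqrt\beta\,R^{3/2}\ge c_1T.\tag{12}
$$

Suppose first that $W\log T\le c_1T/2$.

- If $\beta=\beta_0$, then (12) gives $R\ge c\min\{T/\beta_0,\ T^{2/3}\beta_0^{-1/3}\}\ge cT^{2/3}\beta_0^{-1/3}$.
- Otherwise (12) reads $W\log T+R\sqrt{W\log T}\ge c_1T$, so $R\ge cT/\sqrt{W\log T}$.

For large $T$ both bounds exceed 1. By (1), they are then bounds on $R_T$.

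Suppose instead that $W\log T>c_1T/2$. Then $T/\sqrt{W\log T}\le C\sqrt T$. The game is nontrivial, since each of actions 1 and 2 is uniquely optimal at some $p^x$. In a nontrivial finite game, every learner has $R_T\ge c\sqrt T$ [4]. This completes the proof. ∎

## B Proofs of Theorems 2–4

### B.1 The Blocks rule

For a distribution $q$ and a vector $y$, let $\Psi_q(y)=\sum_iq_i(e^{-y_i}+y_i-1)$. We use the following result.

**Lemma 6** (Lattimore and Szepesvári [6]; see also [7, Chapter 37]). *For every locally observable game there are constants $\eta_0,C>0$ and a set $\Pi$ of actions, containing an optimal action for each outcome distribution, with the following property.*

*Given $\eta\in(0,\eta_0]$ and a distribution $q$ on $\Pi$, there are an action distribution $\pi$ and vectors $\hat y(o)\in\mathbb R^\Pi$ such that for every outcome $j$, with $I\sim\pi$ and $\hat y=\hat y(I,H[I,j])$:*

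1. *$\mathbb E\hat y_i-L[i,j]$ is the same for all $i\in\Pi$;*
2. *$\mathbb E L[I,j]-\sum_iq_iL[i,j]+\eta^{-1}\mathbb E\Psi_q(\eta\hat y)\le C\eta$.*

*Proof of Theorem 2.* Use blocks of length $B=\lceil T/W\rceil$, and let $\eta=\eta_0/\sqrt W$. Throughout block $m$, play the distribution given by Lemma 6 for

$$
q_m\propto\exp\Big(-\eta\sum_{n<m}Y_n\Big),
$$

where $Y_n$ is the average of the vectors $\hat y$ over block $n$. This average is determined by $q_n$ and the tables at the two ends of the block. So it suffices to log the last round of each complete block, and there are at most $W$ of these.

The usual exponential-weights calculation, using $\log s\le s-1$, gives for each $i\in\Pi$

$$
\sum_m\big(q_m^\top Y_m-Y_{m,i}\big)\le\frac{\log N}{\eta}+\frac1\eta\sum_m\Psi_{q_m}(\eta Y_m),
$$

where $m$ runs over the complete blocks. By convexity, $B\,\Psi_{q_m}(\eta Y_m)$ is at most the sum of $\Psi_{q_m}(\eta\hat y)$ over the rounds of block $m$.

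Multiply by $B$ and take expectations. In each round, apply Lemma 6 conditionally on the past and on $J_t$. An incomplete final block costs at most $B$. So the regret against $i$ is at most

$$
\frac{B\log N}{\eta}+C\eta T+B=O\big(T/\sqrt W\big).
$$

Some $i\in\Pi$ is optimal at the expected empirical outcome distribution, so this bounds $R_T$. ∎

### B.2 The Bankroll rule

*Proof of Theorem 3.* Let $g=\ell_2-\ell_1$, so that $|g(j)|\le1$.

Suppose $g$ belongs to neither image. Since the game is nontrivial, $g$ has entries of both signs. Hence $g^\top p=0$ for some $p$ of full support. Since $g\notin\operatorname{Im}S_2^\top$, two outcomes with equal feedback under action 2 have different values of $g$. By local observability, action 1 distinguishes them. The same holds with the actions exchanged. So the pair is split, and Theorem 1 applies.

Now suppose, by symmetry, that $g\in\operatorname{Im}S_1^\top$. Then action 1 reveals $g(J_t)$. Let $n=\sqrt T$. We may assume $n\ge61$, since otherwise $R_T\le T\le61\sqrt T$. Define

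$$
m_t=n+\frac{11(t-1)}n+\sum_{s<t:\,I_s=1}g(J_s),
$$

which is a function of the table. Play action 1 with probability $\pi_t=\min\{1,(m_t/n)_+\}$.

The bankroll $m_t$ can decrease only when it is positive, so $m_t\ge-1$ always. The regret against action 2 is $12n-\mathbb Em_{T+1}\le12n+1$.

For action 1, define on $(-3,\infty)$

$$
k(m)=\frac{(n-m)_+}{m+3},\qquad \phi(m)=\int_m^\infty k(s)\,ds .
$$

Condition on the past and on $J_t$, and abbreviate $m=m_t$, $\pi=\pi_t$, $k=k(m)$ and $g=g(J_t)$. The increment $X=m_{t+1}-m$ is at least $-1$ and satisfies

$$
\mathbb EX=\frac{11}n+\pi g,\qquad \mathbb EX^2\le2\Big(\frac{121}{n^2}+\pi\Big)\le\frac{4(m+3)}n .
$$

On $[m-1,\infty)$ we have $\phi''\le4(n+3)/(m+3)^2$ almost everywhere. Also $(n+3)/(m+3)\le k+1$. Taylor's formula therefore gives

$$
\mathbb E\phi(m_{t+1})-\phi(m)\le-k\Big(\frac{11}n+\pi g\Big)+\frac{8(k+1)}n .
$$

Checking the cases $m<0$, $0\le m\le n$ and $m>n$ shows that $0\le1-\pi-k\pi\le3k/n$. Hence

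$$
(1-\pi)g+\mathbb E\phi(m_{t+1})-\phi(m)\le8/n .
$$

Since $\phi\ge0$ and $\phi(m_1)=0$, the regret against action 1 is at most $8T/n=8\sqrt T$. ∎

### B.3 The Tally rule

*Proof of Theorem 4.* The uniform outcome distribution shows that the two arms form a split pair.

Name the extra actions $\mathrm{move}_a$ and $\mathrm{skip}_a$, for $a=1,2$, and let $m_a$ and $n_a$ be their play counts. Let $s_a$ be the number of times arm $a$ has shown loss zero. Put $B=\lceil(T/\log T)^{1/3}\rceil$ and $K=\lceil B\log T\rceil$. The following are functions of the table:

$$
b_a=s_a-B(m_a+n_a),\qquad y=m_1-m_2,\qquad q_1=\frac1{1+e^{-y/B}},\qquad q_2=1-q_1 .
$$

The rule has two kinds of rounds.

- **Ordinary round.** If $b_1,b_2<B$, play arm $a$ with probability $q_a$.
- **Tally round.** If $b_a=B$, play $\mathrm{move}_a$ with probability $1-q_a$ and $\mathrm{skip}_a$ otherwise. If moving would make $|y|>K$, always skip.

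A tally round resets $b_a$ to zero. So $0\le b_a\le B$ throughout, at most one $b_a$ equals $B$, and there are at most $T/B$ tally rounds.

By symmetry it suffices to bound the regret against arm 1. Define $\phi$ on the integers by $\phi(0)=0$ and $\phi(y)-\phi(y+1)=1+e^{-y/B}$. Consider the potential

$$
P=B\phi(y)-b_1e^{-y/B}+b_2 .
$$

In an ordinary round, let $x_a$ be one minus the loss of arm $a$. The expected regret is $q_2(x_1-x_2)$. Since $e^{-y/B}=q_2/q_1$, the expected change of $P$ is exactly its negative.

In a tally round for arm 1 with $y<K$, the expected change of $P$ is $Be^{-y/B}-Bq_2/q_1=0$. At $y=K$ it is $Be^{-K/B}\le B/T\le1$.

In a tally round for arm 2, lowering $y$ can only decrease the term $-b_1e^{-y/B}$. So the expected change of $P$ is at most

$$
-B+Bq_1\big(1+e^{-(y-1)/B}\big)\le B(e^{1/B}-1)\le2 .
$$

Each tally round itself has regret at most 1.

Initially $P=0$. If $y\ge0$, then $P\ge-2BK-B$. If $y<0$, then $\phi(y)\ge e^{-y/B}$, so $P\ge0$. Summing over the rounds,

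$$
R_T\le2BK+B+3T/B=O\big(T^{2/3}\log^{1/3}T\big).\qquad∎
$$
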